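# Strongly relevant variables cannot be masked: a proof from one ordered tree

Claude

*Autonomous unpublished manuscript*

## Overview

When several variables compete for each split of a random forest, a relevant variable may receive a zero Mean Decrease of Impurity (MDI) importance. The main theorem of Sutera (2019) states that, in asymptotic conditions, this never happens to a strongly relevant variable, provided the trees have room for all relevant variables. We prove it by numbering the variables of zero importance last and applying the chain rule in a single tree. The argument also gives more: the variables of positive importance form a Markov blanket of the output.

**References:** the result proved here is Theorem 5.16 (pruned forests) and Theorem 7.2 (sequential random subspace) of Sutera (2019), including its Proposition 5.12 (fully developed trees). It first appeared in Sutera et al. (2018).

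## 1 Motivation

Let $K$ be the number of candidate variables drawn at each node. For $K=1$, Louppe et al. (2013) obtained a formula for the asymptotic MDI importance, which is positive exactly for the relevant variables. They also showed that relevant variables can be masked when $K>1$. Sutera et al. (2018) then proved that strongly relevant variables escape masking for every $K$.

Their proof, reproduced in Sutera (2019), is the only one we know of. It has three stages:

1. It isolates the family of trees that test irrelevant variables last.
2. It uses a proposition on minimal conditioning sets to select values of the other relevant variables under which the given variable is informative.
3. It repeatedly passes from one tree of the family to another, moving the given variable down the branch of these values until a contradiction appears.

We keep two of their ideas: irrelevant variables can be placed last, and a variable of zero gain can be postponed by a tie-break. Our contribution is to postpone *all* variables of zero importance at once, in every branch, by one numbering. No values are selected, no tree is modified and no result on minimal conditioning sets is needed.

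**Related works.** Sutera et al. (2021) identify the importances for $K=1$ with Shapley values, and cite Sutera et al. (2018) for the guarantee when $K>1$. Scornet (2023) and Soonaye et al. (2026) analyse MDI for continuous inputs under specific regression models, whereas the distribution below is an arbitrary categorical one. The fact that a Markov blanket contains every strongly relevant variable is known (Tsamardinos and Aliferis, 2003), and we reprove it in one line.

Section 2 gives the definitions and Section 3 the proof. Section 4 applies the same argument to binary trees. For completeness, Appendix A treats the case $K=1$.

## 2 Relevance and importance

### Notational conventions

The set $V$ of $p$ inputs and the output $Y$ consist of variables with finitely many values. The learning sample is infinite, so all probabilities are exact. We use the non-negativity of conditional mutual information and its chain rule (Cover and Thomas, 2012):

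$$I(Z_1,\dots,Z_n;Y\mid B)=\sum_{j=1}^n I(Z_j;Y\mid B,Z_1,\dots,Z_{j-1}).$$

### 2.1 Relevance

**Definition 1** (Kohavi and John, 1997; Pearl, 1988). A variable $X\in V$ is **relevant** if $I(X;Y\mid B)>0$ for some $B\subseteq V\setminus\{X\}$, and **irrelevant** otherwise. It is **strongly relevant** if $I(X;Y\mid V\setminus\{X\})>0$. A set $M\subseteq V$ is a **Markov blanket** of $Y$ if $I(V\setminus M;Y\mid M)=0$.

We write $r$ for the number of relevant variables.

### 2.2 Trees and ensembles

A node $t$ is an event $\{B=b\}$ of probability $p(t)>0$, where $B$ is the set of variables tested above it. The **gain** of an unused variable $X$ at $t$ is its Shannon impurity decrease $I(X;Y\mid t)\ge0$. Averaging this gain over $b$ gives $I(X;Y\mid B)$. Hence *an irrelevant variable has zero gain at every node*.

Fix $K\ge1$ and $q\le p$. A tree of depth $q$ is grown on a set $Q\subseteq V$ as follows. At each node, $K$ candidates are drawn uniformly among the unused variables of $Q$, or all are taken if fewer remain. A candidate of largest gain is tested, with one child for each of its possible values. Ties are broken at random, as in the original proof. We consider two ensembles $T_1,T_2,\dots$

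- **Pruned forest.** The trees are independent and $Q=V$. They are fully developed when $q=p$.
- **Sequential random subspace (SRS),** with parameter $\alpha\in[0,1]$. For each tree, $\lfloor\alpha q\rfloor$ variables are retained at random among those with a positive importance in an earlier tree, or all are retained if there are fewer. They are completed to a set $Q$ of size $q$ by a uniform draw from the rest of $V$.

**Definition 2.** The **MDI importances** of $X$ in a tree $T$ and in the infinite ensemble are

$$Imp(X,T)=\sum_{t\in T\text{ testing }X}p(t)\,I(X;Y\mid t),\qquad Imp(X)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^n Imp(X,T_i).$$

The lower limit only spares us a discussion of convergence for SRS. For independent trees, $Imp(X)=\mathbb E\{Imp(X,T)\}$ almost surely.

## 3 Non-totally randomised trees

#### Setting of this section: any $K$, any $\alpha$, $r\le q$, multiway splits, infinite sample and ensemble

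**Theorem 1.** *Assume $r\le q$ and let $F=\{X\in V: Imp(X)>0\}$. In both ensembles, almost surely, $F$ is a Markov blanket of $Y$ made of relevant variables, and*

$$X\text{ strongly relevant}\ \Rightarrow\ Imp(X)>0 .$$

*Proof.* **Ordered trees.** Take any numbering $X_1,\dots,X_p$ of $V$ in which the relevant variables come first. Its *ordered tree* is the tree obtained when every random choice favours the lowest numbers:

- in SRS, $Q=\{X_1,\dots,X_q\}$;
- the candidates at each node are the lowest-numbered unused variables;
- each tie goes to the lowest number.

This choice of $Q$ is always possible, because the retained variables are relevant and $r\le q$. The tree requires only finitely many choices. So at each iteration, whatever the past, it is grown with probability at least some fixed $\varepsilon>0$. By comparison with independent $\varepsilon$-coins, it almost surely has a positive lower frequency in the ensemble. This holds for all the finitely many numberings simultaneously.

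**Choice of the numbering.** Irrelevant variables have zero gain, so $F$ contains none of them. Number $F=\{X_1,\dots,X_s\}$ first, then the other relevant variables, then the irrelevant ones. Let $T^*$ be the corresponding ordered tree.

Let $j>s$. Since $Imp(X_j)=0$ and $T^*$ has a positive frequency, $X_j$ has zero gain wherever $T^*$ tests it. A candidate of zero gain wins only when all candidates tie, and in $T^*$ the winner is then the lowest-numbered unused variable. Thus $X_j$ is tested only after $X_1,\dots,X_{j-1}$.

Every branch of $T^*$ therefore tests the variables of $F$ in some order, and then $X_{s+1},\dots,X_q$ in this order.

**Chain rule.** For $s<j\le q$, the nodes testing $X_j$ are exactly the configurations of $X_1,\dots,X_{j-1}$ of positive probability. Hence

$$I(X_j;Y\mid X_1,\dots,X_{j-1})=Imp(X_j,T^*)=0 .$$

For $j>q$, the left-hand side also vanishes, because $X_j$ is irrelevant. Summing over $j>s$ gives $I(V\setminus F;Y\mid F)=0$, so $F$ is a Markov blanket. Finally, for $X\notin F$, the chain rule with $X$ placed last gives

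$$I(X;Y\mid V\setminus\{X\})\le I(V\setminus F;Y\mid F)=0, \tag{1}$$

so $X$ is not strongly relevant. $\square$

SRS returns the variables that have a positive importance in at least one tree. This set contains $F$, so it contains every strongly relevant variable. Theorem 1 thus covers both Theorems 5.16 and 7.2 of Sutera (2019).

### Discussion

The Markov blanket property is stronger than the original guarantee. If every input is duplicated, no variable is strongly relevant and the original statement is empty. Theorem 1 still asserts that $F$ carries all the information of $V$ about $Y$.

The following examples show that neither random tie-breaking nor the condition $r\le q$ can be dropped.

**Example 1.** Let $Y=X_1\oplus X_2$ for two independent fair bits, and let $K=q=p=2$. If ties always go to $X_1$, every tree tests $X_1$ at the root with zero gain. Its importance is zero although it is strongly relevant.

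**Example 2.** Let $p\ge2$, let the inputs be independent with $H(X_1)>\dots>H(X_p)>0$, and let $Y=(X_1,\dots,X_p)$. All inputs are strongly relevant, and the gain of an unused $X_j$ is always $H(X_j)$. A pruned forest with $K=p$ and $q=r-1$ never tests $X_p$.

In Example 2, $X_p$ is informative without any conditioning, that is, it has degree $0$. The condition $r\le q$ therefore cannot be replaced by $deg(X)<q$, contrary to Proposition 5.18 of Sutera (2019).

## 4 Binary trees

#### Setting of this section: any $K$, independent fully developed trees, binary splits, infinite sample and ensemble

Candidates are now drawn among the variables that are not constant at the node. Each candidate receives a split of its values with two non-empty children, chosen at random or by optimisation. The split of largest gain wins, with random ties, and growth stops when all inputs are constant.

This includes the ordered, unordered and one-versus-all splits of Sutera (2019). For these, the last assertion below is stated there without proof (Proposition 5.24).

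**Proposition 2.** *The set $F=\{X:\mathbb E\{Imp(X,T)\}>0\}$ is a Markov blanket of $Y$, and it contains every strongly relevant variable.*

*Proof.* Number $F$ first. Let $T^*$ be a tree of positive probability in which the candidates are always the lowest-numbered non-constant variables and ties go to the lowest number. A variable outside $F$ has zero gain wherever $T^*$ tests it. As before, it is therefore tested only where all variables of $F$ are constant.

So $T^*$ first separates the configurations of $F$ by splits on $F$, and then those of $V$ by splits on $V\setminus F$. The weighted entropy decreases of the second stage telescope:

$$0=\sum_{X\notin F}Imp(X,T^*)=H(Y\mid F)-H(Y\mid V)=I(V\setminus F;Y\mid F).$$

Inequality (1) gives the last assertion. $\square$

## 5 Conclusions

The guarantee for strongly relevant variables can be read from one tree of the ensemble. In that tree, the variables of zero importance come last and in a fixed order. Their importances are then terms of the chain rule for the information that the other variables leave out, and this information must vanish. Like the original theorem, the result assumes exact gains and makes no claim about finite samples.

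## Appendix A: Totally randomised trees

The results below are due to Louppe et al. (2013) and are quoted without proof in Sutera (2019). They are not used above. We claim no novelty for the proof, which reads a branch as a random ordering, as Lundberg et al. (2019) do.

**Proposition 3.** *In a pruned forest with $K=1$,*

$$Imp(X)=\sum_{k=0}^{q-1}\frac{1}{\binom pk (p-k)}\sum_{\substack{B\subseteq V\setminus\{X\}\\ |B|=k}}I(X;Y\mid B).$$

*When $q=p$, the importances sum to $I(V;Y)$ and vanish exactly for the irrelevant variables. Removing the irrelevant variables then leaves the other importances unchanged.*

*Proof.* The branch followed by a fixed input $x$ tests the first $q$ variables of a uniformly random ordering $\pi$ of $V$. Let $B_\pi$ be the set of predecessors of $X$ in $\pi$. The quantity $Imp(X,T)$ is the average over $x$ of the gain credited to $X$ on the branch of $x$. Since the law of $\pi$ does not depend on $x$,

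$$Imp(X)=\mathbb E_\pi\{I(X;Y\mid B_\pi)\,\mathbb 1(|B_\pi|<q)\}.$$

A given set of size $k$ equals $B_\pi$ with probability $k!\,(p-k-1)!/p!$, which is the stated weight.

Now let $q=p$. For each $\pi$, the terms of the $p$ variables sum to $I(V;Y)$ by the chain rule. Every $B$ has a positive weight, so $Imp(X)=0$ exactly when $X$ is irrelevant.

Finally, let $R$ be the set of relevant variables. Deleting an irrelevant variable from a conditioning set leaves the conditional entropy of $Y$ unchanged. Hence $I(X;Y\mid B_\pi)=I(X;Y\mid B_\pi\cap R)$ for $X\in R$. The last assertion follows because $\pi$ induces a uniform ordering of $R$. $\square$
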